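# The Affine-Invariant IRW Depth Is Almost a Mahalanobis Depth: Sharp Bounds for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical depths are used to rank multivariate observations without assuming an elliptical model. The affine-invariant integrated rank-weighted (AI-IRW) depth $D$ of Staerman et al. (2021) does so by averaging univariate halfspace depths over random directions, after whitening. We determine how far it can depart from a function of the Mahalanobis distance $R$. For every square integrable distribution, in every dimension $d$, there is a function $\Psi$ such that the depth of a point at Mahalanobis distance $r$ is within $1/(\pi r)+1/r^2$ of $\Psi(r)$. At a random observation the error is of second order: $\mathbb E[R^2|D(X)-\Psi(R)|]\le40$, which gives $O(1/d)$ when $R$ is of order $\sqrt d$. We deduce that the Kendall distance between the AI-IRW and Mahalanobis rankings is $O(\sqrt Q)$, where $Q$ is the largest probability that $R^2$ lies in a unit interval, and is $O(Q)$ if $R$ has a single scale. Examples show that all these orders, and the constant $1/\pi$, are optimal. The bounds also hold deterministically for every data set.

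## 1. Introduction

A depth function, in the sense initiated by Tukey (1975), orders the points of $\mathbb R^d$ from the center of a distribution outwards. The simplest affine-invariant ordering is given by the Mahalanobis distance, whose contours are always ellipsoids. Other depths cost more to compute, and are used because they can follow the shape of the data. Building on Cuevas and Fraiman (2009), Ramsay et al. (2019) proposed the integrated rank-weighted (IRW) depth, which averages univariate halfspace depths over all directions. It has been put forward as an alternative to Mahalanobis scores for high-dimensional data (Colombo et al., 2022). Staerman et al. (2021) made it affine-invariant by whitening; see Clémençon et al. (2023) for the journal version. They bounded the sampling and Monte Carlo errors of the resulting AI-IRW depth, and applied its ranks to anomaly detection.

This paper asks how much the AI-IRW depth can improve on the Mahalanobis distance when both errors are absent. We answer with matching upper and lower bounds, assuming only that the covariance matrix exists. In high dimension, the part of the depth that the Mahalanobis distance does not explain is of order $d^{-1/2}$ at the worst point at distance $\sqrt d$ from the mean, and of order $d^{-1}$ at a typical observation. The second estimate is the main result. It holds even when the individual projections of the distribution fluctuate at the larger scale $d^{-1/2}$, and it is precise enough to control ranks.

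Section 2 recalls the definitions. Section 3 introduces the radial profile and expands the depth around it. The upper and lower bounds are stated and discussed in Section 4, the extremal examples are built in Section 5, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2. Background and Motivations

Let $X$ have distribution $P$ on $\mathbb R^d$. Let $g$ be an independent standard Gaussian vector, and put
$$F_g(t)=\mathbb P_X(g\cdot X\le t),\qquad J(p)=\min\{p,1-p\}.$$
Since $g/|g|$ is uniform on the sphere, the IRW depth of $x$ is
$$D(x)=\mathbb E\,J\big(F_g(g\cdot x)\big).\tag{1}$$
Its Monte Carlo approximation $D_m^{\rm MC}(x)$ averages the integrand over $m$ independent copies of $g$.

If $X$ has mean $\mu$ and invertible covariance matrix $\Sigma$, the AI-IRW depth is (1) computed after the change of variables $x\mapsto\Sigma^{-1/2}(x-\mu)$. In these coordinates the Mahalanobis distance is the Euclidean norm. We write $R=|X|$ and use only the following property.

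**Assumption 2.1.** The vector $X$ is *standardized*: $\mathbb E(u\cdot X)^2\le1$ for every unit vector $u$.

This holds after whitening by any invertible matrix $S\succeq\Sigma$. It therefore covers the sample AI-IRW depth, by taking for $P$ the empirical measure. It also covers the original IRW depth, with $S=\|\Sigma\|_{\rm op}I$. A robust scatter matrix is covered after it is rescaled to dominate $\Sigma$, which weakens the bounds accordingly.

For elliptical distributions, every affine-invariant depth is a function of $|x|$ (Liu and Singh, 1993; Zuo and Serfling, 2000). Our concern is with all other distributions.

Throughout, $C$ and $c$ are positive absolute constants. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We use Sheppard's classical formula: for nonzero vectors $a$ and $b$, the signs of $g\cdot a$ and $g\cdot b$ differ with probability $\angle(a,b)/\pi$.

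## 3. The Radial Profile - Definition and Properties

In (1), the variable $g\cdot x$ has law $\mathcal N(0,|x|^2)$. We replace it by a variable with the same law that is independent of $g$.

**Definition 3.1 (Radial profile).** Let $s\sim\mathcal N(0,1)$ be independent of $g$. For $r>0$, set
$$\Psi(r)=\mathbb E\,J\big(F_g(rs)\big),\qquad \ell(r)=\frac1\pi\,\mathbb E\arctan\frac Rr .$$

The two functions differ only because the medians of the projections need not vanish. For a real random variable $Z$, let $T_Z(t)=\mathbb P(Z>t)$ if $t>0$, and $T_Z(t)=\mathbb P(Z\le t)$ if $t<0$. Put
$$N_Z(t)=\big(2T_Z(t)-1\big)_+,\qquad G(Z)=\int_{\mathbb R}N_Z(t)\,dt .$$
For $t\ne0$ we then have
$$J\big(\mathbb P(Z\le t)\big)=T_Z(t)-N_Z(t).\tag{2}$$
When $Z=g\cdot X$, these quantities are computed with $g$ fixed. Writing $\Pi_u$ for the orthogonal projection onto $u^\perp$, we set
$$\kappa=\mathbb E_g\,G(g\cdot X),\qquad \Gamma(u)=\mathbb E_g\,G(g\cdot\Pi_uX).$$

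**Proposition 3.2.** *Under Assumption 2.1, the following hold.*

*(i) If $P$ is halfspace symmetric about $0$, then $\Psi=\ell$, and $D(x)=\frac1\pi\mathbb E\,\angle(x,x-X)$ for $x\neq0$. Here $\angle(x,0)=\pi/2$.*

*(ii) In general, $0\le\ell(r)-\Psi(r)\le\varphi(0)\kappa/r$, and $\kappa\le\min\{2,\ C\sqrt d\;\mathbb ER^{-2}\}$.*

**Proposition 3.3 (Expansion).** *Under Assumption 2.1, for every unit vector $u$ and every $r>0$,*
$$D(ru)-\Psi(r)=\frac1\pi\,\mathbb E\,\frac{(u\cdot X)R}{r^2+R^2}-\frac{\varphi(0)}r\big(\Gamma(u)-\kappa\big)+\varepsilon(ru),\tag{3}$$
*where, with the convention $0/0=0$,*
$$|\varepsilon(ru)|\le\frac5r\,\mathbb E\,\frac{(u\cdot X)^2}R+\frac{33}{r^2}.$$

The proofs are in Sections B.1 and B.2.

## 4. Nonasymptotic Analysis - Upper and Lower Bounds

We first compare depth values.

**Theorem 4.1.** *Under Assumption 2.1, in every dimension:*

*(i) for every $x\ne0$,*
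$$|D(x)-\Psi(|x|)|\le\frac1{\pi|x|}+\frac1{|x|^2};$$

*(ii) with the integrand taken to be zero when $X=0$,*
$$\mathbb E\big[R^2\,|D(X)-\Psi(R)|\big]\le40 .$$

We next compare ranks. Let $X'$ be an independent copy of $X$, let $R'=|X'|$, and define
$$\delta=\mathbb P\big((D(X)-D(X'))(R-R')\ge0\big),\qquad Q=\sup_a\,\mathbb P(a\le R^2\le a+1).$$
Thus $\delta$ is the Kendall distance between the AI-IRW and Mahalanobis orderings, with ties counted as disagreements.

**Theorem 4.2.** *Under Assumption 2.1, in every dimension:*

*(i) $\delta\le C\sqrt Q$;*

*(ii) $\delta\le CQ+2\,\mathbb P(R\notin[\rho,2\rho])$ for every $\rho>0$.*

For a data set, $Q$ is the largest fraction of squared Mahalanobis distances that fit in a window of length one. For orientation, $Q$ is of order $d^{-1/2}$ when $R^2$ has the $\chi^2_d$ law. The two rankings can thus disagree on a fixed fraction of pairs only if a fixed fraction of the squared distances are within $1$ of each other.

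The next result shows that none of the four bounds can be improved in order. Its statements on depth values exclude every function of $|x|$, not only $\Psi$.

**Theorem 4.3.** *All the distributions below have mean zero and identity covariance matrix.*

*(i) Let $d\ge2$, $r>1$ and $\eta>0$. There are a distribution and points $x,y$ of norm $r$ such that $\Psi(r)-D(x)$ and $D(y)-D(x)$ are both at least $\frac1\pi\arctan\frac1r-\eta$.*

*(ii) For all large $d$, there are a distribution with $d/2\le R^2\le3d/2$ and a point $x$ of norm $2\sqrt d$ such that $D(x)-D(-x)\ge c/\sqrt d$.*

*(iii) Let $d$ be even and $1\le w\le d/100$. There is a distribution with $|R^2-d|\le2w$ and $Q=3/(8w)$ such that $\delta\ge Q/480$ and, for every measurable $f$,*
$$\mathbb E\big[R^2\,|D(X)-f(R)|\big]\ge1/800 .$$

*(iv) There are distributions with $Q$ arbitrarily small and $\delta\ge\sqrt Q/800$.*

**Choosing $m$.** On the basis of experiments, Staerman et al. (2021) recommend $m=100d$ directions. In high dimension, the Monte Carlo error at this choice exceeds the whole non-radial part of the depth.

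**Corollary 4.4.** *Suppose that Assumption 2.1 holds and that $R\ge a\sqrt d$ almost surely, with $a>0$. There are positive constants $C_a,c_a,d_a$, depending only on $a$, such that for $d\ge d_a$ and every $m\geq1$,*
$$\mathbb E\,|D(X)-\ell(R)|\le\frac{C_a}d,\qquad \mathbb E\,|D^{\rm MC}_m(X)-D(X)|\ge\frac{c_a}{\sqrt m}.$$

On any such data set, Monte Carlo needs at least of order $d^2$ directions to match the mean accuracy of the formula $\frac1{\pi n}\sum_{j=1}^n\arctan(R_j/R_i)$, which uses no direction at all.

**Anomaly detection.** Let $P$ be uniform on $\{-1,1\}^d$, so that $\Psi(r)=\frac1\pi\arctan(\sqrt d/r)$. By Theorem 4.1(i), every point of the support has depth $1/4+O(d^{-1/2})$. The point $\frac12\sqrt d\,e_1$ has a coordinate of $\sqrt d/2$ standard deviations, yet its depth tends to $\frac1\pi\arctan2\approx0.35$. It is eventually ranked as more central than every normal observation, although the covariance matrix is known exactly.

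**About the constants.** By Theorem 4.3(i), the constant $1/\pi$ in Theorem 4.1(i) is exact. The others have not been optimized. The bounds are informative when the Mahalanobis distances are large, and say little about low-dimensional data.

**Remark 4.5 (Related work).** The underlying phenomenon is that most projections of a high-dimensional distribution look alike (Sudakov, 1978; Diaconis and Freedman, 1984). If $\theta$ is uniform on the sphere, then $D$ is uniformly within $\mathbb E\|F_\theta-\Phi\|_\infty$ of a radial function. This quantity is $O(1/d)$ for independent coordinates with bounded fourth moments (Klartag and Sodin, 2012) and for log-concave laws (Klartag, 2026). For these two classes, a uniform $O(1/d)$ approximation therefore already follows from known results.

Under a thin-shell condition alone, the available rate is $d^{-1/2}$ up to a logarithm (see Bobkov et al., 2023). This route cannot give $1/d$ in general: for the uniform law on $\{\pm\sqrt d\,e_j\}$, a projection is a symmetrized empirical distribution of only $d$ variables. An error of order $d^{-1/2}$ says nothing about ranks when $R=\sqrt d+O(1)$, since $\Psi(R)$ itself then varies on that scale. Theorem 4.1(ii) reaches second order with no assumption on the shape of $P$.

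Related effects are known for other depths. Dutta and Ghosh (2015) computed high-dimensional limits of the spatial depth, assuming laws of large numbers for the coordinates. For log-concave laws, Nagy et al. (2019) compare halfspace depth regions with Mahalanobis ellipsoids, and Briend et al. (2023) show that random directions approximate intermediate halfspace depths poorly, with an example on the cube close to the one above. We know of no earlier distribution-free analogue of Theorems 4.1–4.3.

## 5. Extremal Examples

This section proves Theorem 4.3. Below, $\sigma$ is a uniform random sign, independent of the other variables.

**Assertion (i).** Let $P_0$ be the law of $\sigma e_1$. For $P_0$, Proposition 3.2(i) gives
$$D(re_1)=0,\qquad D(re_2)=\Psi(r)=\tfrac1\pi\arctan\tfrac1r .$$
Take $X=(\sigma,BY/\sqrt p)$, where $B\sim\text{Bernoulli}(p)$ and $Y\sim\mathcal N(0,I_{d-1})$ are independent. Its covariance matrix is the identity, and its law is within $p$ of $P_0$ in total variation. Hence $D$ and $\Psi$ change by at most $p$, and any $p\le\eta/2$ will do.

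**Assertion (ii).** Let $V$ be uniform on the unit sphere of $\mathbb R^{d-1}$, and take
$$X=\Big(\sigma,\ \sqrt{(1+\sigma/2)(d-1)}\;V\Big).$$
Apply (3) with $r=2\sqrt d$ and $u=\pm e_1$. We have $\Gamma(e_1)=\Gamma(-e_1)$, and both remainders are $O(1/d)$. Therefore
$$\sqrt d\,\big(D(re_1)-D(-re_1)\big)\longrightarrow\frac1\pi\Big(\frac{\sqrt{3/2}}{11/2}-\frac{\sqrt{1/2}}{9/2}\Big)>0 .$$

**A model supported on the axes.** Fix an integer $K\ge1$, a real $w\ge K$, and an even integer $d_1$ with $Kd_1\ge100w$. Group the coordinate axes into $K$ blocks. Block $k$ contains $d_k=4^{k-1}d_1$ axes, half of type A and half of type B. Put $S_k=Kd_k$.

To draw $X$, choose a block $k$ uniformly, then an axis $e_j$ uniformly within it, and set $X=\sigma Re_j$. Here $R^2-S_k$ is uniform on $[-w,w]$ for type A and on $[-2w,2w]$ for type B. Each axis of block $k$ has probability $1/S_k$, so the covariance matrix is the identity. The maximal density of $R^2$ is attained on intervals of length $2w\geq1$, which gives
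$$Q=\frac3{8Kw}.$$

Let $x=\pm re_j$ with $e_j$ in block $k$, and let $\nu$ be the law of $R$ on that axis. If $X$ lies on another axis, then $\angle(x,x-X)=\arctan(R/r)$. If $X$ lies on the same axis, the angle is $\pi$ when $X$ is beyond $x$, and is almost surely $0$ otherwise. Proposition 3.2(i) yields
$$D(x)=\ell(r)+\frac1{S_k}\Big[\frac12\,\nu(R>r)-\frac1\pi\int\arctan\frac Rr\,d\nu\Big].\tag{4}$$

Take points $x_A,x_B$ on axes of types A and B in block $k$, with
$$|x_A|^2=S_k+v,\qquad|x_B|^2=S_k+v+h,\qquad \frac w2\le v\le w,\qquad0\le h\le\frac K{20}.$$
We compare the three terms of (4) as $x$ moves from $x_A$ to $x_B$.

- The term $\frac12\nu(R>r)$ increases by $(v-h)/(8w)\ge0.056$.
- All squared radii in block $k$ lie in $[0.98S_k,1.02S_k]$, and $|\arctan y-\pi/4|\le\frac12|\log y|$. So the second term in the bracket changes by at most $0.007$.
- For $R$ in block $i$ and $r$ between $|x_A|$ and $|x_B|$, we have $rR/(r^2+R^2)\le1.03\cdot2^{-|i-k|}$. Hence
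$$-\frac{d\ell}{d(r^2)}=\frac1{2\pi r^2}\,\mathbb E\frac{rR}{r^2+R^2}\le\frac1{2KS_k},$$
and $\ell$ decreases by at most $0.025/S_k$.

The farther point is thus the deeper one:
$$D(x_B)-D(x_A)\ge\frac1{50S_k}.\tag{5}$$
The probability that $(X,X')$ is such a pair $(x_A,x_B)$ gives
$$\delta\ge K\cdot\frac1{8K}\cdot\frac1{2K}\cdot\frac{K/20}{4w}=\frac1{1280\,w}.\tag{6}$$

**Assertion (iii).** Take $K=1$ and $d_1=d$. Then (6) reads $\delta\ge Q/480$. By (5) with $h=0$, the errors of $f$ at $x_A$ and $x_B$ add up to at least $1/(50d)$. For each type, the joint density of the type and of $R^2$ is at least $1/(8w)$ on $[d+w/2,d+w]$. Therefore
$$\mathbb E\big[R^2|D(X)-f(R)|\big]\ge d\cdot\frac1{8w}\cdot\frac w2\cdot\frac1{50d}=\frac1{800}.$$

**Assertion (iv).** Take $w=K$. Then $Q=3/(8K^2)$, and (6) gives $\delta\ge\sqrt Q/800$. ∎

## 6. Conclusion

The whitening that makes the IRW depth affine-invariant also forces it to be nearly a function of the Mahalanobis distance. We have found the exact worst-case order of the difference at a fixed point, at a random observation, and for ranks. These limits concern the depth itself, so more observations or more directions do not remove them.

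## References

- Ball, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376, 251–260.
- Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2023). Asymptotic expansions and two-sided bounds in randomized central limit theorems. arXiv:2308.02693.
- Briend, S., Lugosi, G. and Oliveira, R. I. (2023). On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657.
- Clémençon, S., Mozharovskyi, P. and Staerman, G. (2023). Affine invariant integrated rank-weighted statistical depth: properties and finite sample analysis. *Electron. J. Statist.* 17, 3854–3892.
- Colombo, P., Dadalto, E., Staerman, G., Noiry, N. and Piantanida, P. (2022). Beyond Mahalanobis distance for textual OOD detection. *NeurIPS*.
- Cuevas, A. and Fraiman, R. (2009). On depth measures and dual statistics. *J. Multivariate Anal.* 100, 753–766.
- Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 793–815.
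- Dutta, S. and Ghosh, A. K. (2015). Multi-scale classification using localized spatial depth. arXiv:1504.03804.
- Klartag, B. (2026). Revisiting the Bobkov–Chistyakov–Götze theorem on approximately Gaussian marginals. arXiv:2610.16740.
- Klartag, B. and Sodin, S. (2012). Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56, 403–419.
- Liu, R. Y. and Singh, K. (1993). A quality index based on data depth and multivariate rank tests. *J. Amer. Statist. Assoc.* 88, 252–260.
- Nagy, S., Schütt, C. and Werner, E. M. (2019). Halfspace depth and floating body. *Stat. Surv.* 13, 52–118.
- Ramsay, K., Durocher, S. and Leblanc, A. (2019). Integrated rank-weighted depth. *J. Multivariate Anal.* 173, 51–69.
- Staerman, G., Mozharovskyi, P. and Clémençon, S. (2021). Affine-invariant integrated rank-weighted depth: definition, properties and finite sample analysis. arXiv:2106.11068.
- Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of higher dimension. *Dokl. Akad. Nauk SSSR* 243, 1402–1405.
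- Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. International Congress of Mathematicians* 2, 523–531.
- Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. *Ann. Statist.* 28, 461–482.

# Appendix

Appendix A controls the nonlinear term $N$ in (2). Appendix B proves the results of Sections 3 and 4, except Theorem 4.3. Assumption 2.1 is in force throughout.

## A. Preliminary Results

We use the elementary bounds, valid for $z>0$,
$$\bar\Phi(z)\le\varphi(z)\min\{1/z,\sqrt{\pi/2}\},\qquad z\varphi(z)\le\Phi(z)-\tfrac12 .\tag{7}$$

### A.1. A Variance Inequality

The first lemma is a linearized form of the geometric Brascamp–Lieb inequality (Ball, 1989). We include a direct proof.

**Lemma A.1.** *For bounded measurable $f$, with the convention $0/0=0$,*
$$\operatorname{Var}_g\,\mathbb E_Xf(X,g\cdot X)\le\mathbb E_X\big[R^{-2}\operatorname{Var}_gf(X,g\cdot X)\big].$$

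*Proof.* The event $X=0$ contributes only a constant. Otherwise let $U=X/R$, and expand $f(X,g\cdot X)=\sum_ka_k(X)H_k(g\cdot U)$ in orthonormal Hermite polynomials. For unit vectors $u,u'$ we have $\mathbb E\,H_k(g\cdot u)H_l(g\cdot u')=\mathbb I\{k=l\}(u\cdot u')^k$. The left side therefore equals $\sum_{k\ge1}|\mathbb E\,a_kU^{\otimes k}|^2$.

Let $A$ be a $k$-tensor of Euclidean norm one, and let $A(X,\cdot)$ be its contraction with $X$ in the first index. Then
$$\mathbb E\,R^2\langle A,U^{\otimes k}\rangle^2\le\mathbb E|A(X,\cdot)|^2\le1 .$$
Cauchy–Schwarz and a supremum over $A$ give $|\mathbb E\,a_kU^{\otimes k}|^2\le\mathbb E[a_k^2/R^2]$. Sum over $k\ge1$. ∎

### A.2. Bounds on the Median Correction

Put $W(Z)=\int|t|N_Z(t)\,dt$ and $\bar N(t)=\mathbb E_gN_{g\cdot X}(t)$. The function $\bar N$ is even, and $\int\bar N=\kappa$.

**Lemma A.2.** *For all $t,b,r>0$:*

*(a) $\bar N(t)\le\frac12\min\{1,t^{-2}\}$;*

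*(b) $\bar N(t)\le\mathbb P(R\le b)+1/(tb)$;*

*(c) $\mathbb E_g\sqrt{W(g\cdot X)}\le14$;*

*(d) $0\le\varphi(0)\kappa/r-\mathbb E\bar N(rs)\le1/(2r^2)$;*

*(e) $\kappa\le C\sqrt d\;\mathbb ER^{-2}$.*

*Proof.* We omit the subscript $g\cdot X$. Let $z=t/R\in(0,\infty]$ and $M(t)=\mathbb E\,\Phi(z)-\frac12>0$. Then $\mathbb E\,T(t)=\frac12-M(t)$. With $\xi=T(t)-\mathbb E\,T(t)$, we have $N(t)=2(\xi-M(t))_+$. Lemma A.1 and (7) give
$$\mathbb E\xi^2\le t^{-2}\,\mathbb E\,z^2\bar\Phi(z)\le M(t)/t^2 .\tag{8}$$
We shall use $(y-M)_+\le y^2/(4M)$, valid for all real $y$ and $M>0$.

(a) The first bound follows from $N\le T$. The second follows from (8) and the last inequality.

(b) Split $\xi=\xi_1+\xi_2$ into the centered contributions of $\{R\le b\}$ and $\{R>b\}$. We have $2\,\mathbb E(\xi_1)_+\le2\,\mathbb P(g\cdot X>t,\,R\le b)\le\mathbb P(R\le b)$. By Lemma A.1 and (7),
$$\mathbb E\xi_2^2\le\frac{\mathbb E\,z\bar\Phi(z)}{tb}\le\sqrt{\frac\pi2}\,\frac{M(t)}{tb}.$$
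Conclude with $N(t)\le2(\xi_1)_++\xi_2^2/(2M(t))$.

(c) For $j\in\mathbb Z$ let $v_j=2^j\sqrt{M(2^j)}$. Since $M$ is nondecreasing, $v_{j+1}\ge2v_j$. From $\bar N(t)\le\mathbb E|\xi|$, part (a), (8) and Chebyshev's inequality,
$$\bar N(2^j)\le4^{-j}\min\{v_j,1\},\qquad\mathbb P\big(N(2^j)>0\big)\le\min\{1,v_j^{-2}\}.$$
By Cauchy–Schwarz, $2^j\,\mathbb E\sqrt{N(2^j)}\le\min\{\sqrt{v_j},1/v_j\}$. As $N$ is nonincreasing on $(0,\infty)$, we have $\int_{2^j}^{2^{j+1}}tN(t)\,dt\le\frac32\,4^jN(2^j)$. Subadditivity of the square root gives
$$\mathbb E\Big(\int_0^\infty tN(t)\,dt\Big)^{1/2}\le\sqrt{\tfrac32}\sum_j\min\{\sqrt{v_j},1/v_j\}\le\sqrt{\tfrac32}\Big(\frac1{1-2^{-1/2}}+2\Big)<7 .$$
The negative half-line is treated by the symmetry $g\mapsto-g$.

(d) The difference equals $r^{-1}\int(\varphi(0)-\varphi(t/r))\bar N(t)\,dt$. Apply (a) and the identity $\int(\varphi(0)-\varphi(y))y^{-2}\,dy=1$, which follows by integration by parts.

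(e) Assume that $\beta=\mathbb ER^{-2}$ is finite. Since $\mathbb ER^2\le d$, we have $\beta\ge1/d$. By Markov's inequality, the event $E=\{1/(4\beta)\le R^2\le4d\}$ has probability at least $1/2$. Put
$$\zeta=\mathbb P_X(g\cdot X>0)-\tfrac12,\qquad\Lambda_t=\mathbb P_X(0<g\cdot X\le t,\ E),\qquad\bar\Lambda_t=\mathbb E\Lambda_t .$$
Lemma A.1 gives $\mathbb E\zeta^2\le\beta/4$ and $\operatorname{Var}\Lambda_t\le4\beta\bar\Lambda_t$. For $t\le\sqrt d$ we have $\bar\Lambda_t\ge ct/\sqrt d$. Moreover,
$$N(t)\le2(\zeta-\Lambda_t)_+\le2\big(\zeta-\bar\Lambda_t/2\big)_++(\Lambda_t-\bar\Lambda_t)^2/\bar\Lambda_t .$$
The first term integrates over $(0,\sqrt d)$ to at most $C\sqrt d\,\zeta^2$, and the second has mean at most $4\beta$. By (a), the range $t>\sqrt d$ contributes at most $1/(2\sqrt d)\le\beta\sqrt d$. ∎

**Lemma A.3.** *Let $Z$, $Z'$ and $\lambda>0$ be square integrable variables on a common probability space. Then:*

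*(a) $|G(Z)-G(Z')|\le2\,\mathbb E|Z-Z'|$;*

*(b) $G(\lambda Z)-G(Z)\le2\sqrt{\mathbb E(\lambda-1)^2}\,\sqrt{W(Z)}$.*

*Proof.* (a) Integrate $|N_Z(t)-N_{Z'}(t)|\le2\,\mathbb E|\mathbb I\{Z\le t\}-\mathbb I\{Z'\le t\}|$ over $t$.

(b) If neither $\mathbb P(Z>0)$ nor $\mathbb P(Z<0)$ exceeds $1/2$, the left side is zero. By symmetry, assume $\mathbb P(Z>0)>1/2$. Then $N_Z$ and $N_{\lambda Z}$ vanish on $(-\infty,0)$.

Enlarging the space to split an atom if needed, choose an event $B\subset\{Z>0\}$ of probability $1/2$ on which $Z$ takes its largest values. Let $A=\{Z>0\}\setminus B$. For $t>0$,
$$N_Z(t)=2\,\mathbb P(Z>t,\,A),\qquad N_{\lambda Z}(t)\le2\,\mathbb P(\lambda Z>t,\,A).$$
Thus $G(Z)=2\,\mathbb E[Z\,\mathbb I_A]$, $W(Z)=\mathbb E[Z^2\mathbb I_A]$ and $G(\lambda Z)\le2\,\mathbb E[\lambda Z\,\mathbb I_A]$. Cauchy–Schwarz finishes the proof. ∎

## B. Technical Proofs of the Main Results

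### B.1. Proof of Proposition 3.2

By (2) and Sheppard's formula,
$$D(x)=\tfrac1\pi\,\mathbb E\,\angle(x,x-X)-\mathbb E\,N_{g\cdot X}(g\cdot x),\qquad\Psi(r)=\ell(r)-\mathbb E\bar N(rs).\tag{9}$$
Under halfspace symmetry about $0$ we have $T_{g\cdot X}\le1/2$, so $N_{g\cdot X}=0$. This proves (i). Assertion (ii) follows from (9) and Lemma A.2(a), (d), (e). ∎

### B.2. Proof of Proposition 3.3

Let $x=ru$. We treat the two terms of (9) in turn.

**The angle.** We claim that
$$\Big|\angle(x,x-X)-\arctan\frac Rr-\frac{(u\cdot X)R}{r^2+R^2}\Big|\le15\,\frac{(u\cdot X)^2}{rR}.\tag{10}$$
Assume $R>0$, and write $u\cdot X=R\sin\alpha$ with $|\alpha|\le\pi/2$. The angle is $\vartheta(\alpha)=\arg(r-R\sin\alpha+iR\cos\alpha)$. With $k=2rR/(r^2+R^2)\le\min\{1,2R/r\}$,
$$\vartheta'(\alpha)=\frac12+\frac{R^2-r^2}{2(r^2+R^2)(1-k\sin\alpha)},\qquad\vartheta'(0)=\frac{R^2}{r^2+R^2}\le\frac R{2r}.$$
The left side of (10) is $|\vartheta(\alpha)-\vartheta(0)-\vartheta'(0)\sin\alpha|$.

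If $|\sin\alpha|\le1/2$, then $|\vartheta'(\alpha)-\vartheta'(0)|\le k|\sin\alpha|$. The left side is then at most
$$k(1-\cos\alpha)+\vartheta'(0)\,|\alpha-\sin\alpha|\le3(R/r)\sin^2\alpha .$$
If $|\sin\alpha|>1/2$, note that both angles lie in $[0,\pi R/r]$, since they are at most $\arcsin(R/r)$ when $R<r$. The left side is then at most $(\pi+\frac12)R/r\le15(R/r)\sin^2\alpha$. This proves (10).

**The median correction.** Let $s=g\cdot u$ and $Y=\Pi_uX$. Put $\lambda=r/(r-u\cdot X)$ if $|u\cdot X|\le r/2$, and $\lambda=1$ otherwise. In the first case,
$$g\cdot X\le g\cdot x\iff g\cdot(\lambda Y)\le rs .$$
The second case has probability at most $4/r^2$. Hence
$$\big|N_{g\cdot X}(g\cdot x)-N_{g\cdot\lambda Y}(rs)\big|\le8/r^2 .\tag{11}$$

The function $N_{g\cdot\lambda Y}$ depends on $g$ only through $\Pi_ug$, which is independent of $s$. Since $0<\lambda\le2$, the vector $\lambda Y/2$ is standardized. Lemma A.2(d), applied to this vector at radius $r/2$, gives
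$$\Big|\mathbb E\,N_{g\cdot\lambda Y}(rs)-\frac{\varphi(0)}r\,\mathbb E\,G(g\cdot\lambda Y)\Big|\le\frac2{r^2}.\tag{12}$$

Next, $\mathbb E(\lambda-1)^2\le4/r^2$ and $\mathbb E(\lambda^{-1}-1)^2\le1/r^2$. Lemma A.2(c) gives $\mathbb E\sqrt{W(g\cdot Y)}\le14$ and, by scaling, $\mathbb E\sqrt{W(g\cdot\lambda Y)}\le28$. Applying Lemma A.3(b) in both directions, we get
$$\big|\mathbb E\,G(g\cdot\lambda Y)-\Gamma(u)\big|\le56/r .\tag{13}$$

Insert (10)–(13) in the formula for $D$ in (9), and Lemma A.2(d) in the formula for $\Psi$. The result follows because $15/\pi<5$ and $8+2+56\varphi(0)+\frac12<33$. ∎

### B.3. Proof of Theorem 4.1

**Assertion (i).** Let $x=ru$ and $s=g\cdot u$. Take an independent $s'\sim\mathcal N(0,1)$ and put $\tilde g=\Pi_ug+s'u$. This is a standard Gaussian vector independent of $s$, so $\Psi(r)=\mathbb E\,J(F_{\tilde g}(rs))$.

Fix $X$, and write $t=u\cdot X$ and $\rho=|\Pi_uX|$. By Sheppard's formula, if $|t|<r$, the indicators of $\{g\cdot X\le rs\}$ and $\{\tilde g\cdot X\le rs\}$ differ with probability $\omega/\pi$, where $\omega$ is the angle between $(r-t,\rho,0)$ and $(r,\rho,t)$. Put $y=\sqrt{(r-t)^2+2\rho^2}$. The cross product of these vectors has norm $|t|y$, and their inner product is $(y^2+r^2-t^2)/2>0$. Therefore
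$$\tan\omega=\frac{2|t|y}{y^2+r^2-t^2}\le\frac{|t|}{\sqrt{r^2-t^2}},$$
that is, $\omega\le\arcsin(|t|/r)$. So the indicators differ with probability at most $|t|/(\pi r)+t^2/r^2$. This bound is trivial when $|t|\ge r$. Averaging over $X$,
$$\mathbb E\,\big|F_g(g\cdot x)-F_{\tilde g}(rs)\big|\le\frac1{\pi r}+\frac1{r^2}.\tag{14}$$
Since $J$ is 1-Lipschitz, (i) follows.

**Assertion (ii).** Evaluate (3) at the independent copy $X'$, multiply by $R'^2$, and bound the mean absolute value of each term.

*First term.* The function $1/\cosh$ is the characteristic function of a real variable $\tau$, with density $1/(2\cosh(\pi\tau/2))$. Thus
$$\frac{RR'}{R^2+R'^2}=\frac12\,\mathbb E_\tau\,(R/R')^{i\tau}.$$
By duality and Assumption 2.1, the complex vector $b_\tau=\mathbb E_X[XR^{i\tau}]$ has norm at most $1$. Hence
$$\frac1\pi\,\mathbb E_{X'}\Big|\mathbb E_X\frac{(X'\cdot X)RR'}{R^2+R'^2}\Big|\le\frac1{2\pi}\,\mathbb E\,|X'\cdot b_\tau|\le\frac1{2\pi}.$$

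*Second term.* By Lemma A.3(a), the function $\gamma(g)=G(g\cdot X)$ is 2-Lipschitz. For any Lipschitz function $\psi$ on $\mathbb R$, (7) gives
$$|\psi(0)-\mathbb E\psi(s)|\le\int|\psi'(y)|\,\bar\Phi(|y|)\,dy\le\sqrt{\pi/2}\;\mathbb E|\psi'(s)| .$$
Applying this along the lines parallel to $u$ yields $|\Gamma(u)-\kappa|\le\sqrt{\pi/2}\;\mathbb E|u\cdot\nabla\gamma(g)|$. Therefore
$$\varphi(0)\,\mathbb E\big[R'\,|\Gamma(X'/R')-\kappa|\big]\le\tfrac12\,\mathbb E\,|X'\cdot\nabla\gamma(g)|\le1 .$$

*Remainder.* Since $2/(RR')\le R^{-2}+R'^{-2}$,
$$\mathbb E\big[R'^2|\varepsilon(X')|\big]\le5\,\mathbb E\frac{(X\cdot X')^2}{RR'}+33\le38 .$$
The three bounds add up to less than $40$. ∎

### B.4. Proof of Theorem 4.2

Write $\Delta(x)=|D(x)-\Psi(|x|)|$. For every interval $I$ we have $\mathbb P(R^2\in I)\le Q(|I|+1)$.

The function
$$q(r)=-r^2\ell'(r)=\frac1\pi\,\mathbb E\frac{r^2R}{r^2+R^2}$$
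is nondecreasing. Differentiating $\Psi(r)=\ell(r)-\int r^{-1}\varphi(t/r)\bar N(t)\,dt$ gives $-r^2\Psi'(r)\ge q(r)-\varphi(0)\kappa$. Suppose that $r_*>0$ satisfies $q(r_*)\ge\kappa$. As $\varphi(0)<1/2$,
$$-\Psi'(r)\ge-\ell'(r)/2\qquad\text{for }r\ge r_* .\tag{15}$$
In particular $\Psi$ is nonincreasing on $[r_*,\infty)$. A pair counted in $\delta$ with $R,R'\ge r_*$ must then satisfy $|\Psi(R)-\Psi(R')|\le\Delta(X)+\Delta(X')$. By symmetry,
$$\delta\le2\,\mathbb P(R\notin I_*)+2\,\mathbb P\big(R,R'\in I_*,\ |\Psi(R)-\Psi(R')|\le2\Delta(X)\big)\tag{16}$$
for every interval $I_*\subset[r_*,\infty)$.

**Assertion (i).** We may assume $125\sqrt Q<1$.

We first bound $\kappa$. For $0<t\le Q^{-1/4}$, Lemma A.2(b) with $b=(Qt)^{-1/3}\ge1$ gives $\bar N(t)\le3Q^{1/3}t^{-2/3}$. Using Lemma A.2(a) for larger $t$ and integrating, we obtain $\kappa\le19Q^{1/4}$.

Choose $r_*$ with $\mathbb P(R<r_*)\le125\sqrt Q\le\mathbb P(R\le r_*)$. Since $\mathbb P(R\le Q^{-1/4})\le2\sqrt Q$, we have $r_*\ge Q^{-1/4}$ and
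$$q(r_*)\ge\frac1{2\pi}\,\mathbb E\big[R\,\mathbb I\{R\le r_*\}\big]\ge\frac{123}{2\pi}\,Q^{1/4}\ge\kappa .$$

Let $r_*\le r_1\le r_2$ and $p=\mathbb P(r_1\le R\le r_2)$. For $R\in[r_1,r_2]$ we have $r_1r_2+R^2\le R(r_1+r_2)$, so
$$\arctan\frac R{r_1}-\arctan\frac R{r_2}=\arctan\frac{R(r_2-r_1)}{r_1r_2+R^2}\ge\frac\pi4\,\frac{r_2-r_1}{r_2+r_1}.$$
Combine this with (15), and distinguish the cases $r_2\le2r_1$ and $r_2>2r_1$. This gives
$$r_1^2\big(\Psi(r_1)-\Psi(r_2)\big)\ge\frac{p\,r_1^2}8\,\frac{r_2-r_1}{r_2+r_1}\ge\frac p{72}\min\{r_2^2-r_1^2,\ r_*^2\}.$$
If $p\ge2\sqrt Q$, then $r_2^2-r_1^2\ge p/Q-1\ge Q^{-1/2}$, so the minimum is at least $Q^{-1/2}$. In all cases, therefore,
$$p\le\Big(2+72\,r_1^2\big(\Psi(r_1)-\Psi(r_2)\big)\Big)\sqrt Q .$$

Take $I_*=[r_*,\infty)$ in (16), condition on $X$, and apply the last bound on each side of $R$. On both sides $r_1\le R$, so the event in the second term of (16) has conditional probability at most $2\big(2+144R^2\Delta(X)\big)\sqrt Q$. Theorem 4.1(ii) now gives $\delta\le C\sqrt Q$.

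**Assertion (ii).** Let $I_*=[\rho,2\rho]$. We may assume $\mathbb P(R\in I_*)\ge1/2$. If $\rho<10\pi$, this forces $Q\ge c$, and there is nothing to prove.

Otherwise, note that $rR/(r^2+R^2)\ge2/5$ for $r,R\in I_*$. Hence $q(r)\ge r/(5\pi)\ge2\ge\kappa$ on $I_*$, and we may take $r_*=\rho$. By (15),
$$r^2\,|\Psi(r)-\Psi(r')|\ge c\,|r^2-r'^2|\qquad\text{for }r,r'\in I_* .$$
Given $X$, the event in the second term of (16) confines $R'^2$ to an interval of length $CR^2\Delta(X)$. Its probability is thus at most $Q\big(1+C\,\mathbb E R^2\Delta(X)\big)$, and Theorem 4.1(ii) concludes. ∎

### B.5. Proof of Corollary 4.4

By Theorem 4.1(ii) and Proposition 3.2(ii),
$$\mathbb E|D(X)-\ell(R)|\le\frac{40}{a^2d}+\frac C{a^3d}.$$

For the lower bound, fix $x=ru$ with $a\sqrt d\le r\le2\sqrt d$. Such points have $P$-probability at least $3/4$. Let
$$H=J(F_g(g\cdot x)),\qquad s=g\cdot u,\qquad h(s)=\mathbb E_X\bar\Phi(r|s|/R).$$
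By Lemma A.1, given $s$, the variable $F_{\tilde g}(rs)$ has mean $\mathbb E_X\Phi(rs/R)$ and variance at most $1/(4a^2d)$. Together with (14), this gives $\mathbb E|H-h(s)|\le C_a/\sqrt d$.

Put $c_1=\frac34\big(\Phi(a/2)-\frac12\big)$. Then $\frac12-h(s)\ge c_1$ for $|s|\ge1$, whereas $\frac12-h(s)\le|s|/a\le c_1/2$ for $|s|\le ac_1/2$. So $\inf_y\mathbb E|h(s)-y|$ is bounded below by a positive constant depending only on $a$. For $d\ge d_a$, the same holds for $\mathbb E|H-D(x)|$.

Let $H_1,\dots,H_m$ be independent copies of $H$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Symmetrization, Jensen's inequality and Khintchine's inequality give
$$\mathbb E\Big|\sum_j\big(H_j-D(x)\big)\Big|\ge\frac12\,\mathbb E\Big|\sum_j\sigma_j\,|H_j-D(x)|\Big|\ge\frac12\,\mathbb E|H-D(x)|\;\mathbb E\Big|\sum_j\sigma_j\Big|\ge c_a\sqrt m .$$
Divide by $m$ and integrate over $x$. ∎
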